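# Symmetrization can slow down multistep projection schemes on convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic schemes that access $N$ closed convex sets in an infinite-dimensional Hilbert space only through $n$ evaluations of a product of their projections. For intersecting affine sets, the symmetric product can be accelerated so that the distance to every set is $O(n^{-1})$. We prove that this fails for intersecting convex sets. For $N\ge3$, the worst-case distance is at least of order $n^{-0.97}$, even if each evaluation may visit all the other sets in a new order between two projections onto the first set. For $N\ge21$, every scheme using the symmetric product is polynomially slower, in the worst case, than an explicit scheme using the cyclic product. When only a fixed point is assumed, we find the exact order of the optimal residual for every aperiodic product of at least three relaxed proximal steps, with arbitrary repetitions and at most one reflection. This order is attained by a scheme that converges strongly to the solution of a strongly monotone variational inequality over the fixed point set.

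## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $P_C$ is the projection onto a nonempty closed convex set $C$, and $\operatorname{Fix}T$ is the fixed point set of $T$. Given such sets $C_0,\dots,C_{N-1}$, with projections $P_j$, the convex feasibility problem is to find
$$x\in\Omega:=C_0\cap\dots\cap C_{N-1}.\tag{1.1}$$
We measure the error by $\Delta(x)=\max_j d(x,C_j)$.

The starting point of this work is [15], which treats a more general common solution problem. Its schemes combine the data into one multistep mapping, or *sweep*, such as
$$T=P_C(I-h_\ell A_\ell)\cdots P_C(I-h_1A_1).\tag{1.2}$$
Under suitable conditions they converge strongly to the solution of a variational inequality problem (VIP) of the form
$$\tilde x\in\operatorname{Fix}T,\qquad \langle F\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in\operatorname{Fix}T,\tag{1.3}$$
with $F$ strongly monotone and Lipschitzian. No rate is given. Since $P_C$ recurs in (1.2), two questions arise: how fast can a scheme built on a sweep be, and does the recurrence of a factor help?

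For affine sets, recurrence is the classical route to acceleration [2, 3]. One replaces the cyclic sweep by the symmetric one:
$$T_{\rm cyc}=P_{N-1}\cdots P_0,\qquad T_{\rm sym}=P_0P_1\cdots P_{N-1}\cdots P_1P_0 .$$
If the sets are affine and $p\in\Omega$, then $I-T_{\rm sym}$ is the gradient of the convex quadratic
$$\tfrac12\|x-p\|^2-\tfrac12\|T_{\rm cyc}x-p\|^2\ \ge\ \Delta(x)^2/(2N).$$
Nesterov's method [8] therefore gives $\Delta=O(n^{-1})$ after $n$ evaluations. For general convex sets, Halpern's iteration has residual $\|x-Tx\|=O(n^{-1})$ [6], which yields $\Delta=O(n^{-1/2})$; compare [11, Lemma 3.1]. That residual is optimal among all nonexpansive mappings [10], but this does not settle the question for sweeps.

By an *$n$-call scheme* we mean a deterministic rule that starts from $z^0$, chooses $z^1,\dots,z^n$ successively, is told each $Tz^i$, and returns a point $z$. Each choice may be an arbitrary function of the earlier answers. Intermediate points of a sweep are not reported. Viscosity, inertial and Anderson-type schemes based on $T$ are examples.

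Our main results concern (1.1) with $\Omega\ne\emptyset$. For $N\ge21$, every such scheme using $T_{\rm sym}$ has worst-case error at least of order
$$n^{-\frac12-\frac1{\sqrt2\,(N-6)}},$$
whereas $T_{\rm cyc}$ admits the strictly better order $n^{-1/2-1/N}$ (Theorems 3.2 and 3.3). For $N\ge3$, even choosing a new order of $P_1,\dots,P_{N-1}$ at each call, between two applications of $P_0$, cannot beat $n^{-0.97}$ (Theorem 3.4). When only $\operatorname{Fix}T\ne\emptyset$ is assumed, Theorem 3.5 gives the exact residual order for aperiodic sweeps of $m\ge3$ relaxed proximal steps, at most one being a reflection. This covers (1.2) when $\ell\ge2$, the $A_k$ are gradients of convex functions, and at most one step has the critical size.

Affine examples cannot prove the first two lower bounds. The new ingredient is a construction of convex sets that act differently on their different visits while keeping a common point.

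Several tools are borrowed. The adversary argument goes back to Nemirovski [7]. The link between spectral corners and fractional rates is classical for linear equations [9], and the numerical range of products of linear projections is studied in [13]. The upper bound combines Zames–Falb multipliers [14], relative-error proximal steps [12] and accumulative regularization [5].

## 2. Preliminaries

The constants in $\lesssim$ and $\gtrsim$ may depend on the order of the factors, their relaxation parameters and the exponents. They never depend on $n$, on the starting point, or on the sets and functions. Complex inner products are linear in the first variable, and $\int$ denotes the mean over $\omega\in[-\pi,\pi]$.

We use the following standard facts [1].

- For proper lower semicontinuous convex $g$, we have $y=\operatorname{prox}_gx$ if and only if $x-y\in\partial g(y)$. For an indicator function this reads: $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,y'-y\rangle\le0$ for all $y'\in C$.
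- The mappings $I-\operatorname{prox}_g$ are exactly the $1$-Lipschitzian gradients of convex functions. Thus gradient steps $I-h\nabla f$, with $f$ convex and $\nabla f$ $L$-Lipschitzian, are exactly the mappings $(1-\rho)I+\rho\operatorname{prox}_g$ with $\rho=hL$. They are nonexpansive for $0<\rho\le2$.
- If $G:H\to H$ is monotone and Lipschitzian and $s>0$, then $G+s(I-u)$ has a unique zero $R_su$. The mapping $R_s$ is nonexpansive, and $\|u-R_su\|\le\|u-p\|$ whenever $Gp=0$.

If $G=I-T$, with $T$ nonexpansive and $\operatorname{Fix}T\ne\emptyset$, then $R_su\to P_{\operatorname{Fix}T}u$ as $s\to0$ [4].

**Lemma 2.1.** *Let $\vartheta_1,\dots,\vartheta_m>0$ have sum $\Theta<\pi$. Let $a_k$ be vectors in a complex Hilbert space, and put $u_k=a_1+\dots+a_k$, $u_0=0$. Then*
$$\sum_k\cot\vartheta_k\|a_k\|^2-2\Big|\operatorname{Im}\sum_k\langle u_{k-1},a_k\rangle\Big|\ge\cot\Theta\,\|u_m\|^2 .$$

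*Proof.* For $\psi,\vartheta>0$ with $\chi=\psi+\vartheta<\pi$,
$$\begin{aligned}&\sin\chi\,\big(\cot\psi\|u\|^2+\cot\vartheta\|a\|^2\mp2\operatorname{Im}\langle u,a\rangle-\cot\chi\|u+a\|^2\big)\\&\qquad=\frac{\sin\vartheta}{\sin\psi}\|u\|^2+\frac{\sin\psi}{\sin\vartheta}\|a\|^2-2\operatorname{Re}\big(e^{\mp \mathrm i\chi}\langle u,a\rangle\big)\ge0 .\end{aligned}$$
Use induction on $m$ for each sign. ∎

The lower bounds use one family of operators. Fix $n\ge1$ and $\beta\in(0,1)$, and put $\theta=(1-\beta)\pi/2$ and $q=n/(n+1)$. On the real space $V=\ell^2(\mathbb Z)$ define
$$(Dx)_i=x_i-qx_{i-1},\qquad (Ex)_i=\sum_{j\ge0}\binom{j-\beta}{j}q^jx_{i+j},\qquad A=D^*ED .$$
Let $p_i=q^i$ for $i\ge0$ and $p_i=0$ otherwise. Set
$$V_t=\{x:x_i=p_i\text{ for all }i\ge t\},\qquad K=\{x:0\le x\le p,\ Dx\ge0\},$$
with coordinatewise inequalities. Note that $0\in K$.

**Lemma 2.2.**

1. *$(I-\varepsilon A)V_t\subset V_{t+1}$ and $P_KV_t\subset V_t$ for all $t\ge0$ and $\varepsilon>0$.*
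2. *$\langle Ax,x'\rangle\ge0$ for all $x,x'\in K$.*
3. *The Fourier symbol $\hat A$ satisfies $0<|\hat A|\le4$ and $|\arg\hat A|\le\theta-(1-\beta)|\hat A|/4$.*
4. *If $x\in V_n$, then $\langle Ax,x\rangle\gtrsim n^{-1-\beta}\|p\|^2$ and $\|Ax\|\gtrsim n^{-1-\beta}\|p\|$.*

*Proof.* If $x\in V_t$, then $Dx$ vanishes beyond the index $t$, and hence so does $Ax$. The projection onto $V_t$ maps $K$ into $K$, and it moves each point outside $V_t$ strictly closer to $x$. This proves (1). Assertion (2) holds because $E$ has nonnegative entries.

We have $\hat A=|v|^2v^{\beta-1}$, where $v=1-qe^{\mathrm i\omega}$. Since $|v-1|\le1$, we get $\cos\arg v\ge|v|/2$, so $|\arg v|\le\pi/2-|v|/2$. Together with $|\hat A|=|v|^{1+\beta}\le2|v|$, this gives (3).

Finally, $|v|\gtrsim n^{-1}+|\omega|$ and $\operatorname{Re}\hat A\ge|\hat A|\cos\theta$. Fourier inversion and the Cauchy–Schwarz inequality give
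$$x_n^2\le\langle Ax,x\rangle\int\frac1{\operatorname{Re}\hat A}\lesssim n^\beta\langle Ax,x\rangle,\qquad x_n^2\le\|Ax\|^2\int|\hat A|^{-2}\lesssim n^{1+2\beta}\|Ax\|^2 .$$
As $x_n=q^n\ge1/e$ and $\|p\|^2\le2n$, assertion (4) follows. ∎

**Lemma 2.3.** *Let $S:V\to V$ satisfy $SV_t\subset V_{t+1}$ for $t\ge0$. For every $n$-call scheme there are $x^1,\dots,x^{n+1}\in V_n$ with the following property. Let $\iota$ be an affine isometry of $V$ into a separable Hilbert space $\hat H$, and let a sweep $T$ on $\hat H$ satisfy $T\iota x^i=\iota Sx^i$ for $i\le n$. Then $\hat H$ can be placed isometrically in $H$, and the sweep extended to $H$, so that $z^0=\iota p$ and the scheme returns $\iota x^{n+1}$.*

*Proof.* We build an affine isometry $U$ from a finite-dimensional affine subspace of $H$ into $V$, starting with $Uz^0=p$. Suppose that its range lies in $V_t$ after $t$ answers. Since $V_t$ is infinite-dimensional, $U$ extends to the next point chosen by the scheme with range still in $V_t$. Call the image $x^{t+1}$. If $t<n$, extend $U$ again so that its range is the affine hull of the old range and $Sx^{t+1}$, and answer $U^{-1}Sx^{t+1}$.

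At the end, extend $(\iota U)^{-1}$ to an affine isometry of $\hat H$ into $H$. Extend each convex function of the sweep by composing it with the projection onto the image of $\hat H$. Indicator functions remain indicator functions. At points of $\hat H$, proximal mappings and distances to the sets are unchanged. ∎

Now let $Q\in\mathbb C$ satisfy $\theta\le|\arg Q|<\pi/2$. By Lemma 2.2(3), $\hat A=tQ+t'\bar Q$ with continuous functions $t,t'\ge0$, and $t(-\omega)=t'(\omega)$. For $c\in\mathbb C$ define the real bilinear form
$$B[c](x,x')=\int(tc+t'\bar c)\,\hat x\,\overline{\hat x'},$$
and put $\delta(x)=B[1](x,x)^{1/2}$. The form depends real-linearly on $c$, and
$$\begin{gathered}B[Q](x,x')=\langle Ax,x'\rangle,\qquad B[\bar Q](x,x')=\langle x,Ax'\rangle,\\ \delta(x)^2=\langle Ax,x\rangle/\operatorname{Re}Q,\qquad |B[c](x,x')|\le|c|\,\delta(x)\delta(x').\end{gathered}\tag{2.1}$$

**Lemma 2.4.** *Let $u_1,\dots,u_d\in\mathbb C$, let $Y_1,\dots,Y_d$ be linearly independent complex vectors, and put $u_0=0$, $Y_0=0$. There are $\varepsilon>0$, depending only on these data and $Q$, and bounded linear operators $J_0,\dots,J_d$ from $V$ into a separable real Hilbert space such that:*

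1. *$J_0$ is an isometry, and $J_0^*J_k=I-\varepsilon A$ whenever $u_k=Q$;*
2. *$\|J_0x-J_1x\|^2=\varepsilon\|Y_1\|^2\delta(x)^2$;*
3. *$\langle J_ix-J_kx,J_lx'\rangle=\varepsilon B\big[u_k-u_i-\langle Y_k-Y_i,Y_l\rangle\big](x,x')$.*

*Proof.* Put $G_{kl}=\langle Y_k,Y_l\rangle$, $g_{kl}=u_k+\bar u_l-G_{kl}$ and $U_k=tu_k+t'\bar u_k$. Consider the Hermitian matrix
$$\Gamma_{kl}=1-\varepsilon(tg_{kl}+t'\bar g_{kl})=(1-\varepsilon U_k)\overline{(1-\varepsilon U_l)}+\varepsilon\big(tG_{kl}+t'\bar G_{kl}-\varepsilon U_k\bar U_l\big).$$
The last matrix vanishes in row and column $0$. On the other indices, $G$ and $\bar G$ are positive definite. Also $|U_k|\le(t+t')|u_k|$ and $t+t'\le4/\operatorname{Re}Q$. Hence $\Gamma$ is positive semidefinite for small $\varepsilon$, uniformly in $n$ and $\omega$.

Let $J_kx$ be $\hat x$ times the $k$-th row of $\Gamma^{1/2}$. This is an element of $L^2([-\pi,\pi];\mathbb C^{d+1})$, regarded as a real Hilbert space. Then
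$$\langle J_kx,J_lx'\rangle=\langle x,x'\rangle-\varepsilon B[g_{kl}](x,x'),$$
and the three assertions follow by expansion. ∎

## 3. Main results

The following notation and assumptions are used in this section.

- $T=T_m\cdots T_1$, where $m\ge3$ and $T_k=(1-\rho_k)I+\rho_k\operatorname{prox}_{g_{j_k}}$. The functions $g_j$ on $H$ are proper, lower semicontinuous and convex.
- The indices $j_k$ may repeat, and $\rho_k=\rho_l$ whenever $j_k=j_l$.
- $\rho_k\in(0,2]$, and $\rho_k=2$ for at most one $k$.
- For $0<\varphi<\pi/2$, the angle $\vartheta_k(\varphi)\in(0,\pi/2]$ is defined by $\cot\vartheta_k=(2/\rho_k-1)\cot\varphi$, and $\Theta=\sum_k\vartheta_k$.

If $\rho_k<2$ and $c=\rho_k/(2-\rho_k)$, then $\vartheta_k'\ge\min\{c,1/c\}$. Thus $\Theta'\ge\delta_0$ for some $\delta_0>0$. Moreover, $\Theta$ increases from at most $\pi/2$ to $m\pi/2$. So there is a unique $\alpha\in(0,1)$ with
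$$\Theta(\varphi_*)=\pi,\qquad\varphi_*=\pi\alpha/2.\tag{3.1}$$
If all $\rho_k=1$, then $\alpha=2/m$.

Define sequences by the power series
$$\sum_i\kappa_i\zeta^i=1+(1-\zeta)^{-\alpha}=\frac1{M(\zeta)},\qquad M(\zeta)=\sum_iM_i\zeta^i,\qquad\mu_i=M_0+\dots+M_i .$$
The series $f=1-(1-\zeta)^\alpha$ has nonnegative coefficients, and $M=\frac12-\sum_{j\ge1}2^{-j-1}f^j$. Hence $M_i\le0$ for $i\ge1$, $\sum_i|M_i|=1$ and $\mu_i\ge0$. Put
$$\lambda_i=\binom{i+\alpha}{i},\quad w_i=\lambda_i+\binom{i+2\alpha}{i},\quad\gamma=4+\frac2{\delta_0},\quad t_i=\frac{2\gamma\lambda_i^2}{w_i}.$$
Then $w$ is increasing and $M*w=\lambda$, where $*$ denotes convolution. Since
$$1\le\lambda_i^2\Big/\binom{i+2\alpha}{i}\le\prod_{j\ge1}\Big(1+\frac1{j^2+2j}\Big)=2,$$
we have $w_i\le2\lambda_i^2$ and $t_i\le4\gamma$.

Given $u,v\in H$ and $s\in(0,1]$, let $G=I-T+s(I-u)$. The *implicit scheme* starts from $v_{-1}=v$ and reads
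$$\begin{cases}y_i=w_i^{-1}\big(2\lambda_iv_{i-1}+\sum_{0\le j<i}\kappa_{i-j}\lambda_jv_j\big),\\ x_i+t_iGx_i=y_i,\\ v_i=v_{i-1}-\gamma\lambda_iGx_i .\end{cases}\tag{3.2}$$
The *explicit scheme* replaces the middle line by
$$x_i=\Phi_i^{k_0}y_i,\qquad\Phi_ix=\frac{y_i+t_iTx+t_isu}{1+t_i+t_is}.\tag{3.3}$$
Here $k_0$ is a fixed integer such that $t(4+3t)\big(t/(1+t)\big)^{k_0}\le1$ for $t=4\gamma$.

**Proposition 3.1.** *Let $x^*$ be the zero of $G$, and let $W_\nu=\sum_{i\le\nu}\lambda_i$. For either scheme, $\bar x=W_\nu^{-1}\sum_{i\le\nu}\mu_{\nu-i}w_ix_i$ satisfies*
$$\|\bar x-x^*\|^2\le\frac{\|v-x^*\|^2}{\gamma sW_\nu}.$$
*In particular, the explicit scheme divides the distance to $x^*$ by at least four in $\lesssim s^{-1/(1+\alpha)}$ calls.*

*Proof.* For sequences indexed by $0\le i\le\nu$, write $[a,b]=\sum_{i\le\nu}\langle(M*(wa))_i,b_i\rangle$.

*Step 1.* Let $h\ge0$ be convex with $h(0)=0$, and let $\sigma_i\in\partial h(\xi_i)$. Then
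$$\langle(M*(w\xi))_i,\sigma_i\rangle=\lambda_i\langle\xi_i,\sigma_i\rangle+\sum_{j<i}|M_{i-j}|w_j\langle\xi_i-\xi_j,\sigma_i\rangle\ge\big(M*(wh(\xi))\big)_i .$$
Summation gives
$$[\xi,\sigma]\ge\sum_{i\le\nu}\mu_{\nu-i}w_ih(\xi_i)\ge0.\tag{3.4}$$

*Step 2.* For complex vectors $a_1,\dots,a_m$, let $\mathcal Q(a)=\sum_k\langle\sum_{l<k}a_l+a_k/\rho_k,a_k\rangle$. We claim that
$$\operatorname{Re}\big(M(\zeta)\mathcal Q(a)\big)\ge-\frac1{2\delta_0}\Big\|\sum_ka_k\Big\|^2\qquad(|\zeta|=1,\ \zeta\ne1).\tag{3.5}$$
Put $\varphi=|\arg M(\zeta)|$. We have
$$2\operatorname{Re}\mathcal Q=\Big\|\sum_k a_k\Big\|^2+\sum_k(2/\rho_k-1)\|a_k\|^2,$$
so we may assume $\varphi>0$. The bound $|\arg(1/M-1)|\le\varphi_*$ gives $\sin(\varphi_*-\varphi)\ge|M|\sin\varphi_*$. Therefore $\pi-\Theta(\varphi)\ge\delta_0|M|\sin\varphi_*$. Lemma 2.1 yields
$$2\operatorname{Re}(M\mathcal Q)\ge|M|\big(\cos\varphi+\sin\varphi\cot\Theta(\varphi)\big)\Big\|\sum_ka_k\Big\|^2 ,$$
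and $\cot\Theta\ge-1/(\pi-\Theta)$ proves (3.5).

*Step 3.* For a sweep started at $x$, let $a_k(x)$ be the input of $T_k$ minus its output. Let $\xi_k(x)$ be the proximal point computed in that step. Put
$$e_i=x_i-x^*,\quad a_{k,i}=a_k(x_i)-a_k(x^*),\quad\xi_{k,i}=\xi_k(x_i)-\xi_k(x^*),\quad b_i=\sum_ka_{k,i}.$$
Then $e=\xi_k+\sum_{l<k}a_l+a_k/\rho_k$ for each $k$. Apply (3.4) to
$$h(\xi)=g_{j_k}(\xi_k(x^*)+\xi)-g_{j_k}(\xi_k(x^*))-\langle a_k(x^*),\xi\rangle/\rho_k$$
to obtain $[\xi_k,a_k]\ge0$.

Next apply (3.5) and Parseval's identity to the sequences $wa_k$ truncated at an index $j\le\nu$. Add the resulting inequalities with the nonnegative weights $1/w_j-1/w_{j+1}$ for $j<\nu$ and $1/w_\nu$ for $j=\nu$. This gives the second inequality in
$$[e,b]\ge\sum_k\Big[\sum_{l<k}a_l+a_k/\rho_k,\ a_k\Big]\ge-\frac1{2\delta_0}\sum_iw_i\|b_i\|^2 .$$
Let $r_i=Gx_i=b_i+se_i$. Since $\langle b_i,e_i\rangle\ge0$, we have $\|b_i\|\le\|r_i\|$. Using (3.4) once more, with $h=\|\cdot\|^2/2$, we get
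$$[e,r]\ge\frac s2\sum_i\mu_{\nu-i}w_i\|e_i\|^2-\frac1{2\delta_0}\sum_iw_i\|r_i\|^2.\tag{3.6}$$

*Step 4.* Let $\epsilon_i=x_i+t_ir_i-y_i=(1+t_i+t_is)(x_i-\Phi_ix_i)$. It vanishes in the implicit scheme. In the explicit scheme, $\Phi_i$ has Lipschitz constant at most $t_i/(1+t_i)$ and $G$ is $3$-Lipschitzian, so
$$(4+3t_i)\|\epsilon_i\|\le\|Gy_i\|\le(1+3t_i)\|r_i\|+3\|\epsilon_i\| .$$
Thus $\|\epsilon_i\|\le\|r_i\|$. Since $w$ increases and $\sum|M_i|=1$, the Cauchy–Schwarz inequality gives $|[\epsilon,r]|\le\sum_iw_i\|r_i\|^2$.

The first and last lines of (3.2) give $M*(we)=(\lambda_i(v_i-x^*))_i+M*(w\epsilon)$. Also
$$2\gamma\lambda_i\langle v_i-x^*,r_i\rangle=\|v_{i-1}-x^*\|^2-\|v_i-x^*\|^2-\gamma^2\lambda_i^2\|r_i\|^2 .$$
Consequently
$$[e,r]\le\frac{\|v-x^*\|^2}{2\gamma}-\Big(\frac\gamma4-1\Big)\sum_iw_i\|r_i\|^2 .$$
Compare this with (3.6). The residual terms cancel, and convexity gives the estimate because $\sum_i\mu_{\nu-i}w_i=W_\nu$. Finally, $W_\nu\gtrsim\nu^{1+\alpha}$. ∎

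We now derive the rates against which the lower bounds will be measured.

**Theorem 3.2.** *Suppose that $\operatorname{Fix}T\ne\emptyset$.*

1. *There is an $n$-call scheme whose output satisfies $\|z-Tz\|\lesssim n^{-1-\alpha}d(z^0,\operatorname{Fix}T)$.*
2. *If the factors are the projections $P_j$, each occurring at least once, and $\Omega\ne\emptyset$, then the same output satisfies $\Delta(z)\lesssim n^{-1/2-1/m}d(z^0,\Omega)$.*
3. *If $F:H\to H$ is strongly monotone and Lipschitzian, there is an explicit scheme whose output after $n$ calls converges strongly to the solution of VIP (1.3) and has residual $o(n^{-1-\alpha})$.*

*Proof.* (1) Fix $k\ge0$, and put $R=d(z^0,\operatorname{Fix}T)$, $s_j=2^{j-k}$ and $u_0=z_0=z^0$. Let $p_j$ be the zero of $G_j=I-T+s_j(I-u_j)$. For $j<k$, use Proposition 3.1 to find $z_{j+1}$ with $\|z_{j+1}-p_j\|\le\|z_j-p_j\|/4$, and set $u_{j+1}=(u_j+z_{j+1})/2$.

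Since $G_{j+1}=G_j+s_j(I-z_{j+1})$, we have $\|z_{j+1}-p_{j+1}\|\le\|z_{j+1}-p_j\|$. Hence $\|z_j-p_j\|\le4^{-j}R$ and $\|z_{j+1}-z_j\|\le\frac54 4^{-j}R$. Moreover,
$$s_{j+1}(z_{j+1}-u_{j+1})=s_j(z_j-u_j)+s_j(z_{j+1}-z_j),$$
so $\|z_k-u_k\|\le\frac52 2^{-k}R$. As $\|G_kz_k\|\le3\cdot4^{-k}R$, it follows that
$$\|z_k-Tz_k\|\le6\cdot2^{-k}R,\qquad\|z_k-z^0\|\le2R.\tag{3.7}$$
The number of calls is $\lesssim2^{k/(1+\alpha)}$. Take the largest $k$ allowed by $n$.

(2) Let $\bar z=P_\Omega z^0$. Firm nonexpansiveness gives
$$\Delta(z)^2\le m\sum_k\|a_k(z)\|^2\le m\big(\|z-\bar z\|^2-\|Tz-\bar z\|^2\big)\le2m\|z-\bar z\|\,\|z-Tz\| .$$
Now use (3.7).

(3) Choose $\tau>0$ so that $\Psi=I-\tau F$ is a contraction with constant $c<1$, and put $\eta=(1-c)/4$. Then $\tilde x=P_{\operatorname{Fix}T}\Psi\tilde x$. Let $R_s$ be associated with $I-T$ as in Section 2. A fixed number of applications of Proposition 3.1 gives $x^{k+1}$ with
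$$\|x^{k+1}-R_{2^{-k}}\Psi x^k\|\le\eta\|x^k-R_{2^{-k}}\Psi x^k\| .$$
It follows that
$$\|x^{k+1}-\tilde x\|\le(c+2\eta)\|x^k-\tilde x\|+2\|R_{2^{-k}}\Psi\tilde x-\tilde x\| .$$
The last term tends to zero, so $x^k\to\tilde x$. At stage $k$, report the point (3.7) computed from the starting point $x^k$. These points converge to $\tilde x$ and have residual $o(2^{-k})$. The calls made through stage $k+1$ number $O(2^{k/(1+\alpha)})$. ∎

Thus $T_{\rm cyc}$ admits the error $n^{-1/2-1/N}$, and $T_{\rm sym}$ admits $n^{-1/2-1/(2N-1)}$. The next theorem shows that a loss from symmetrization is unavoidable. All our problem classes are invariant under dilation, so in the lower bound proofs we may take $R=\|p\|$.

**Theorem 3.3.** *Let $N\ge21$, $n\ge1$ and $R>0$. For every $n$-call scheme using $T_{\rm sym}$ there are closed convex sets with $\Omega\neq\emptyset$ and $d(z^0,\Omega)\le R$ for which the output satisfies*
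$$\Delta(z)\gtrsim R\,n^{-\frac12-\frac1{\sqrt2\,(N-6)}} .$$
*Since $\sqrt2(N-6)>N$, this exceeds the error attainable with $T_{\rm cyc}$ by a positive power of $n$.*

*Proof.* Put $\beta=\sqrt2/(N-6)$, $h=N-1$, $\tau=\pi/(2h)$, $\eta=5/N$ and $\psi_k=(2k-1)\tau$.

*Step 1: a polygon.* Define real numbers $d_k$ and complex numbers $\sigma_k$, for $0\le k\le h$, by
$$d_k=\frac{\sin2k\tau}{2\sin\tau},\qquad\sigma_0=0,\qquad\sigma_k-\sigma_{k-1}=s_k:=|\cos\psi_k|+\eta+\mathrm i\sqrt2\sin\psi_k .$$
Then $d_k-d_{k-1}=\cos\psi_k$ and $d_k+d_{k-1}=\cot\tau\sin\psi_k$. Put
$$Y_k=\sigma_k-d_k,\qquad Y_{2h-k}=\sigma_k+d_k\qquad(0\le k\le h),$$
so that $Y_0=Y_{2h}=0$. Let
$$u_k=\sum_{l=1}^k\langle Y_l-Y_{l-1},Y_l\rangle,\qquad Q=u_{2h-1}=u_{2h},\qquad c_k=\langle Y_k-Y_{k-1},Y_{2h-k}-Y_k\rangle .$$
Pairing the outward and return edges and summing by parts, we find
$$\begin{aligned}\operatorname{Re}Q&=\tfrac12\sum_{l=1}^{2h}|Y_l-Y_{l-1}|^2=\sum_{k=1}^h\big(|s_k|^2+\cos^2\psi_k\big)\le h(2+2\eta+\eta^2),\\ \operatorname{Im}Q&=-2\sum_{k=1}^h(d_k+d_{k-1})\operatorname{Im}s_k=-\sqrt2\,h\cot\tau .\end{aligned}$$
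Hence
$$\chi:=\frac{\operatorname{Re}Q}{|\operatorname{Im}Q|}\le\sqrt2\,(1+\eta+\eta^2/2)\tan\tau .$$
Since $\arctan(c\tan\tau)\le c\tau$ for $c\ge1$,
$$\frac\pi2-|\arg Q|=\arctan\chi<\frac{\sqrt2\,\tau}{1-\eta}=\frac\pi2\cdot\frac{\sqrt2\,N}{(N-1)(N-5)}<\frac{\pi\beta}2 .$$
Thus $\theta<|\arg Q|<\pi/2$.

For $1\le k<h$ we have $d_k>0$ and
$$c_k=2d_k(s_k-\cos\psi_k),\qquad c_{2h-k}=2d_k(s_{k+1}+\cos\psi_{k+1}).$$
Each parenthesis has real part at least $\eta$ and imaginary part at most $\sqrt2$ in modulus. For $N\ge21$ we have $1+\eta+\eta^2/2<1.3$ and $\tan\tau<1.7/N$, so $\sqrt2\chi<\eta$. Therefore
$$c_k\in\{aQ+b\bar Q:a,b>0\}\qquad(0<k<2h,\ k\ne h),\tag{3.8}$$
while $c_h=0$.

Add small, mutually orthogonal new components to $Y_1,\dots,Y_{2h-1}$, making them linearly independent. Recompute $u_k$, $Q$ and $c_k$ from their definitions. By continuity, (3.8) and the bounds on $\arg Q$ persist. These data depend only on $N$.

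*Step 2: the sets.* Take $J_0,\dots,J_{2h-1}$ from Lemma 2.4, and define
$$C_0=J_0K,\qquad C_j=\overline{\operatorname{conv}}\,(J_jK\cup J_{2h-j}K)\quad(1\le j\le h).$$
All these sets contain $0$. Let $x,x'\in K$ and $0<k<2h$. Lemma 2.4(3) gives
$$\langle J_{k-1}x-J_kx,J_kx'\rangle=0,\qquad\langle J_{k-1}x-J_kx,J_{2h-k}x'\rangle=-\varepsilon B[c_k](x,x').$$
The last quantity is nonpositive by (3.8), (2.1) and Lemma 2.2(2). Hence
$$P_{\min\{k,2h-k\}}J_{k-1}x=J_kx .$$
Since $P_0=J_0P_KJ_0^*$, Lemma 2.4(1) now gives
$$T_{\rm sym}J_0=J_0S,\qquad S=P_K(I-\varepsilon A)P_K .$$

*Step 3: the error.* By Lemmas 2.2(1) and 2.3, we may arrange that $z^0=J_0p$ and $z=J_0x$ with $x\in V_n$. Then $d(z^0,\Omega)\le\|p\|$, and $x'=P_Kx$ also belongs to $V_n$. By Lemmas 2.4(2) and 2.2(4),
$$2\Delta(z)\ge d(J_0x',C_1)=\|J_0x'-J_1x'\|\gtrsim n^{-(1+\beta)/2}\|p\| .\qquad\blacksquare$$

The affine rate already fails for three sets, and changing the order between calls does not restore it.

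**Theorem 3.4.** *Let $N\ge3$, $n\ge1$ and $R>0$. Allow an $n$-call scheme to choose, at each call, a point $z^i$ and a finite product $W_i$ of $P_1,\dots,P_{N-1}$ containing each of them, and to receive $P_0W_iP_0z^i$. For every such scheme there are closed convex sets with $\Omega\ne\emptyset$ and $d(z^0,\Omega)\le R$ for which*
$$\Delta(z)\gtrsim R\,n^{-0.97}.$$

*Proof.* Let $\beta=0.94$ and $Q=102+12\mathrm i$, so that $\arg Q>0.11>\theta$. Apply Lemma 2.4 with
$$Y_1=(6,1,0),\quad Y_2=(6,0,1),\quad Y_3=(6+2\mathrm i,0,0),\quad u_1=u_2=82,\quad u_3=Q .$$
Put $Z_0=(0,0)$, $Z_1=(6,3)$, $Z_2=(6,-3)$ and $Z_3=(8,0)$. Define the nonlinear mappings
$$X_k(x)=\big(J_kx,\sqrt\varepsilon\,\delta(x)Z_k\big).$$
Let $C_0=X_0(V)$, let $C_j=\overline{\operatorname{conv}}\,(X_j(V)\cup X_3(V))$ for $j=1,2$, and let any remaining sets be the whole space. All contain $0$. By Lemma 2.4(3),
$$\langle X_i(x)-X_k(x),X_l(x')\rangle=\varepsilon\big(B[a](x,x')-b\,\delta(x)\delta(x')\big),\tag{3.9}$$
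where $a=u_k-u_i-\langle Y_k-Y_i,Y_l\rangle$ and $b=\langle Z_k-Z_i,Z_l\rangle$. The values we need are:

| $(i,k,l)$ | $a$ | $b$ |
|---|---|---|
| $(0,1,1),\ (0,2,2)$ | $45$ | $45$ |
| $(0,1,3),\ (0,2,3)$ | $46+12\mathrm i$ | $48$ |
| $(2,3,3),\ (1,3,3)$ | $16$ | $16$ |
| $(2,3,1),\ (1,3,2)$ | $20$ | $21$ |

In every row $|a|\le b$, so (3.9) is nonpositive by (2.1). It vanishes when $l=k$ and $x'=x$. Consequently
$$P_1X_0=X_1,\qquad P_2X_0=X_2,\qquad P_2X_1=P_1X_2=X_3 .$$
As $X_3(x)\in C_1\cap C_2$, every admissible product $W$ satisfies
$$P_0WP_0X_0(x)=P_0X_3(x)=X_0((I-\varepsilon A)x).$$
The answers therefore do not depend on $W$, and Lemma 2.3 applies with $\iota=X_0$. The output is $X_0(x)$ for some $x\in V_n$. By Lemma 2.2(4), its distance from $C_1$ is at least $\sqrt{45\varepsilon}\,\delta(x)\gtrsim n^{-0.97}\|p\|$. ∎

Finally, we show that Theorem 3.2(1) is sharp whatever the repetitions. Call the order *aperiodic* if no nontrivial cyclic shift fixes $(j_1,\dots,j_m)$. Indices $k$ are read modulo $m$.

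**Theorem 3.5.** *Fix an aperiodic order and relaxation parameters satisfying the assumptions of this section. For every $n\ge1$, $R>0$ and $n$-call scheme there are functions $g_j$ with $\operatorname{Fix}T\ne\emptyset$, $d(z^0,\operatorname{Fix}T)\le R$ and*
$$\|z-Tz\|\gtrsim R\,n^{-1-\alpha}.$$
*The conclusion also holds within each of the following subclasses:*

*(a) all factors are projections, and $j_k\ne j_{k-1}$ for every $k$;*

*(b) $T$ has the form (1.2), where $\ell\ge2$, each $A_k$ is an $L_k$-Lipschitzian gradient of a convex function on $H$, and $0<h_kL_k\le2$ with equality at most once.*

*Proof.* Take $\beta=\alpha$, so that $\theta=\pi/2-\varphi_*$.

*Step 1: independent factors.* Write $\vartheta_k=\vartheta_k(\varphi_*)$ and $\Theta_k=\sum_{l\le k}\vartheta_l$. For small $t,t'\ge0$, consider the unit vectors
$$v_k=\big(\sqrt{1-t-t'},\ \sqrt t\,e^{2\mathrm i\Theta_k},\ \sqrt{t'}\,e^{-2\mathrm i\Theta_k}\big).$$
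By (3.1), $v_m=v_0$. Put
$$c_k=\langle v_k,v_{k-1}\rangle=1-t-t'+te^{2\mathrm i\vartheta_k}+t'e^{-2\mathrm i\vartheta_k}.$$
Let $r_k$ be the root near $1$ of $r^2-(2-\rho_k)|c_k|r+1-\rho_k=0$. Set $f_k=r_k\bar c_k/|c_k|$ and $y_k=f_1\cdots f_kv_k$. Expansion gives
$$\langle y_{k-1}-y_k,(\rho_k-1)y_{k-1}+y_k\rangle=0.\tag{3.10}$$

The function $b=1-f_1\cdots f_m$ extends smoothly to real $(t,t')$ near $0$. At $0$,
$$\partial_tb=2\sum_k(2/\rho_k-1)\sin^2\vartheta_k\,(1+\mathrm i\cot\varphi_*)=ce^{\mathrm i\theta},\qquad\partial_{t'}b=ce^{-\mathrm i\theta},$$
with $c>0$. Its local inverse therefore satisfies
$$(t,t')=\frac{|b|}{c\sin2\theta}\big(\sin(\theta+\arg b),\ \sin(\theta-\arg b)\big)+O(|b|^2).$$
By Lemma 2.2(3), both coordinates are nonnegative at $b=\varepsilon\hat A(\omega)$, for a small $\varepsilon$ independent of $n$ and $\omega$.

With this choice define $J_kx=\hat x\,y_k$ in $L^2([-\pi,\pi];\mathbb C^3)$, regarded as a real space, and put $\xi_k(x)=J_{k-1}x-(J_{k-1}x-J_kx)/\rho_k$. Then $J_0$ is an isometry, $J_m=J_0(I-\varepsilon A)$, and (3.10) gives
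$$\langle J_{k-1}x-\xi_k(x),\xi_k(x')\rangle=0\qquad(x,x'\in V).\tag{3.11}$$

*Step 2: separating the visits.* We construct finite-dimensional data $g_j^\circ$ in the required class, with an orbit $\zeta_0,\dots,\zeta_m=\zeta_0$ of the successive factors. Its proximal points $\eta_k$ will satisfy
$$g_j^\circ(\eta_l)>g_j^\circ(\eta_k)+\langle\zeta_{k-1}-\eta_k,\eta_l-\eta_k\rangle\qquad(k\ne l,\ j_k=j_l=j).\tag{3.12}$$

In the general class, choose a transcendental $a\in(0,1)$ with $1-a<\min_k\rho_k$. There are strictly convex quadratics on $\mathbb R$ for which the $k$-th factor is $\zeta\mapsto a\zeta+(1-a)j_k$. The periodic orbit is
$$\zeta_k=\frac{1-a}{1-a^m}\sum_{i=0}^{m-1}a^ij_{k-i}.$$
Aperiodicity makes these points distinct. Visits to the same function then have distinct proximal points, and strict convexity gives (3.12).

In class (a), take balls of a small radius $r$ about orthonormal vectors $e_j$. A periodic orbit exists by Brouwer's theorem. It has the form $\zeta_k=e_{j_k}+r\nu_k$, with unit vectors
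$$\nu_k=(e_{j_{k-1}}-e_{j_k})/\sqrt2+O(r).$$
Suppose that $\zeta_k=\zeta_l$. Then $j_k=j_l$, $\nu_k=\nu_l$ and $j_{k-1}=j_{l-1}$. The vector $\zeta_{k-1}-\zeta_{l-1}$ is parallel to $\nu_k$ and orthogonal to $\nu_{k-1}+\nu_{l-1}$. Since $\langle\nu_k,\nu_{k-1}+\nu_{l-1}\rangle\le-1+O(r)$, it is zero. Induction and aperiodicity force $k=l$. Strict convexity of the balls now gives (3.12).

In class (b), let $C$ be the unit ball of $\mathbb R^\ell$. Choose constant $A_k$ so that $I-h_kA_k$ sends $e_{k-1}$ to $2e_k$, where $e_0=e_\ell$. Only $C$ is repeated, and it is visited at the distinct points $e_k$. Again (3.12) holds.

*Step 3: combining the two.* Let $X$ consist of $0$ and the finitely many points supplied by Lemma 2.3 for $S=I-\varepsilon A$. For $\Lambda>0$, associate with each $k$ and $x\in X$ the point, slope and value
$$\big(\xi_k(x),\Lambda\eta_k\big),\qquad\big(J_{k-1}x-\xi_k(x),\Lambda(\zeta_{k-1}-\eta_k)\big),\qquad\Lambda^2g_{j_k}^\circ(\eta_k).$$
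Consider the subgradient inequality between the triples for $(k,x)$ and $(l,x')$, where $j_k=j_l$. It is an equality if $k=l$, by (3.11). If $k\ne l$, it holds for large $\Lambda$ by (3.12). Since $X$ is finite, one $\Lambda$ works for all pairs.

Let $g_j$ be the lower convex envelope of the points and values with $j_k=j$. It is a proper polyhedral function having the prescribed values and subgradients. When $g_j^\circ$ is an indicator function, so is $g_j$. The resulting sweep satisfies
$$T(J_0x,\Lambda\zeta_0)=(J_0(I-\varepsilon A)x,\Lambda\zeta_0)\qquad(x\in X).$$
In particular, it has a fixed point at distance $\|p\|$ from $(J_0p,\Lambda\zeta_0)$. By Lemmas 2.3 and 2.2(4), the output has residual $\varepsilon\|Ax^{n+1}\|\gtrsim n^{-1-\alpha}\|p\|$. ∎

**Remark 3.6.** For $P_0P_1P_2P_1$, the optimal residual is exactly of order $n^{-3/2}$. In class (b) with all $h_k=1/L_k$, it is $n^{-1-1/\ell}$. Raising one step to the critical value $2/L_k$, which is approached in [15], changes it to $n^{-1-1/(2\ell-1)}$. These lower bounds allow problems that have a fixed point but no common solution.

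**Remark 3.7.** The exact exponent for $T_{\rm sym}$ with $\Omega\ne\emptyset$ is not determined here. For $N\ge21$, its excess over $1/2$ lies between $1/(2N-1)$ and $1/(\sqrt2(N-6))$. The numbers $21$ and $0.97$ have not been optimized. The lower bounds do not cover randomized schemes, or schemes that see intermediate points or evaluate the $P_j$ separately.
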